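# Local polynomial smoothers are bounded at every design under a sharp Dini condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedures that smooth an estimated response, such as nonparametric principal subspace regression, need a smoother matrix of bounded operator norm. For local polynomial regression, such bounds are usually deduced from regularity of the design. We show that regularity of the kernel is enough. If the kernel is compactly supported and Dini continuous, or is Gaussian, then in every dimension and for every degree the norm is bounded uniformly over designs and bandwidths. The bandwidths may vary from point to point and may depend on the responses. The Dini condition is sharp: in dimension at least two and for positive degree, the worst-case squared norm is comparable to the Dini integral of the modulus of continuity. As an application, we obtain an oracle inequality for principal subspace regression with locally selected bandwidths that holds at every design.

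**Keywords:** Dini continuity, local polynomial regression, loess, maximal inequality, principal subspace.

## 1 Introduction

Smoothers are often applied to responses that are themselves estimates. In the principal subspace regression of Koudstaal et al. (2019), a multivariate response is projected onto estimated directions and then smoothed. The error of the first step passes through the smoother matrix $L$, and their Theorem 2.1 accordingly assumes $\|L\|\le C$.

This assumption is immediate for least squares series and kernel ridge regression, whose matrices are symmetric contractions. For local polynomials, their Section 6.1 replaces a univariate random design by an equally spaced one and bounds the eigenvalues of $L$ by its absolute row sums. However, $L$ is not symmetric, so that argument controls only its spectral radius. We therefore ask: when is the ordinary local polynomial smoother bounded, with no assumption on the design and with bandwidths chosen freely at each point?

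For degree zero the answer is classical. Distribution-free bounds for nonnegative weights go back to Stone (1977) and Devroye and Wagner (1980). With a radially decreasing kernel, arbitrary bandwidths are covered by the Hardy–Littlewood theorem for general measures (Mattila, 1995, Chapter 2). For positive degree the weights change sign, and the standard theory bounds the eigenvalues of the local Gram matrices from below (Tsybakov, 2009). Tapiro-Moshe et al. (2026) obtain such control with high probability under random sampling. For degenerate designs the estimator is usually modified (Stone, 1977; Kohler, 2002; Gaïffas, 2005).

The closest earlier result comes from harmonic analysis. Petermichl et al. (2019, Theorem 2.5) deduce a dyadic maximal inequality for arbitrary matrix weights from the embedding theorem of Culiuc and Treil (2019). In statistical terms, it controls least squares fits on nested partitions. It does not pass to moving windows by domination, because the version with absolute values inside the averages is false (Nazarov et al., 2022).

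We make three contributions. First, we prove a bound on $\|L\|$ that is free of the design and the bandwidths, in every dimension, for compactly supported Dini kernels and for the Gaussian kernel. It covers loess (Cleveland and Devlin, 1988). Second, we show that the Dini integral gives the exact order of the worst-case squared norm in dimension two and higher. In particular, continuity of the kernel is not sufficient. Third, we extend the two-step guarantee of Koudstaal et al. to arbitrary designs and to bandwidths selected locally from the rotated data.

Section 2 states the results and three examples. Section 3 proves the main theorems, using lemmas stated in Section 4. Section 5 gives the details of the examples, and Section 6 proves the lemmas.

## 2 Methodology and Theoretical Guarantees

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A *design* is any list $x_1,\dots,x_n\in\mathbb R^d$, with ties allowed. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $l$, and let $D=\dim\mathcal P$. For a cube $Q$, the concentric cube with three times the side is $3Q$. The constant $C_d$ depends only on $d$ and may change between lines.

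A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Its Dini integral is
$$I(\omega)=\int_0^1\frac{\omega(t)}{t}\,dt\in[1,\infty].$$
The class $\mathcal K(\omega)$ consists of the kernels $K:\mathbb R^d\to[0,1]$ such that
$$K(u)=0\ \text{ for }\|u\|\ge1,\qquad K(u)\ge\tfrac12\ \text{ for }\|u\|\le\tfrac14,\qquad |K(u)-K(u')|\le\omega(\|u-u'\|).$$

### 2.2 Local polynomial smoothing of rotated responses

Given bandwidths $h_1,\dots,h_n>0$, put $w_{ij}=K\{(x_j-x_i)/h_i\}$. The local polynomial smoother is defined for $y\in\mathbb R^n$ by
$$(Ly)_i=\hat P_i(x_i),\qquad \hat P_i\in\arg\min_{P\in\mathcal P}\sum_{j=1}^n w_{ij}\{y_j-P(x_j)\}^2 .$$
Since $w_{ii}>0$, this value is unique and linear in $y$, even if the local Gram matrix is singular. We write $L(h)$ when all bandwidths equal $h$. *Nearest-neighbour bandwidths* take $h_i$ to be the $k$th smallest of the distances $\|x_j-x_i\|$, $1\le j\le n$, for a common $k$ that makes every $h_i$ positive.

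In principal subspace regression one observes
$$y_i=F(x_i)+z_i\in\mathbb R^p,\qquad F=\sum_{k=1}^q f_ku_k ,$$
where $U=(u_1\ \dots\ u_q)$ has orthonormal columns and the $z_i$ are independent $\mathcal N(0,\sigma^2I_p)$. We take the design as fixed and $\sigma$ as known. Put $Y=(y_1\ \dots\ y_n)$ and $R_n(\hat F)=n^{-1}\sum_i\|\hat F(x_i)-F(x_i)\|^2$. We study the following procedure, whose second step is a selection rule of the type of Lepski et al. (1997) and Goldenshluger and Lepski (2011).

*Step 1.* Compute any estimate $\hat U\in\mathbb R^{p\times q}$ with orthonormal columns.

*Step 2.* For $h$ in $\mathcal H=\{2^{-k}:0\le k<n\}$, set
$$T_i(h)=\sum_jL_{ij}(h)\hat U\hat U^{\mathrm T}y_j,\qquad \lambda_i(h)=\sigma\{q^{1/2}+(6\log n)^{1/2}\}\Big\{\sum_jL_{ij}(h)^2\Big\}^{1/2},$$
$$A_i(h)=\max_{h'\in\mathcal H,\ h'\le h}\{\|T_i(h)-T_i(h')\|-\lambda_i(h)-\lambda_i(h')\}_+ .$$
Let $\hat h_i$ minimize $A_i(h)+\lambda_i(h)$ over $\mathcal H$, and put $\hat F(x_i)=T_i(\hat h_i)$.

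### 2.3 Theoretical guarantees

Our main result is deterministic.

**Theorem 2.1.** *For every $d\ge1$, every degree $l$, every design and all bandwidths $h_1,\dots,h_n>0$, the following hold.*

*(a) If $K\in\mathcal K(\omega)$, then $\|L\|^2\le C_dD\{D+I(\omega)\}$.*

*(b) If $K(u)=\exp(-\|u\|^2/2)$, then $\|L\|^2\le C_dD^2$.*

**Remark 2.1.** The bandwidths may be chosen after seeing the responses. Applying the theorem coordinatewise therefore gives, with the same constant and for all $r_1,\dots,r_n\in\mathbb R^p$,
$$\sum_{i=1}^n\sup_{h>0}\Big\|\sum_jL_{ij}(h)r_j\Big\|^2\le C\sum_{j=1}^n\|r_j\|^2. \tag{1}$$
The numbers $1/2$ and $1/4$ in the definition of $\mathcal K(\omega)$ enter only through the constant in Lemma 4.1. Hence (1) holds for every nonnegative, compactly supported, Dini continuous kernel with $K(0)>0$.

**Remark 2.2.** Row sums cannot give the theorem. Take $m$ points at each of $\pm1$ and one point at $m^{1/2}$, with $l=1$ and a very large bandwidth. The last row of $L$ then has absolute sum of order $m^{1/2}$.

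Next we show that the dependence on the kernel cannot be improved.

**Theorem 2.2.** *Let $d\ge2$ and $l\ge1$. Let $\kappa:(0,1]\to(0,1]$ be nondecreasing with $\kappa(1)=1$. Let $K(u)=\kappa(1-\|u\|)$ for $\|u\|<1$, and $K(u)=0$ otherwise. Then*
$$\sup\|L\|^2\ge c_l\int_0^1\frac{\kappa(t)}t\,dt ,$$
*where $c_l>0$ depends only on $l$ and the supremum is over designs and nearest-neighbour bandwidths.*

**Remark 2.3.** A modulus is subadditive and satisfies $\omega(3/4)\ge3/4$. Thus $K(u)=\omega\{(1-\|u\|)_+\}$ belongs to $\mathcal K(\omega)$. For this kernel, with $d\ge2$ and $l\ge1$, the two theorems give
$$\sup\|L\|^2\asymp I(\omega),$$
with constants depending only on $d$ and $l$. The smoothers built from $\mathcal K(\omega)$ are therefore uniformly bounded if and only if $I(\omega)<\infty$. For instance, $\omega(t)=2/\log(e^2/t)$ on $(0,1]$ gives a continuous kernel with unbounded norm. A flat kernel that falls linearly to zero over a distance $\epsilon$ has worst-case squared norm of order $\log(e/\epsilon)$. We make no claim of necessity for $d=1$.

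Theorem 2.1 also yields a differentiation theorem. For a probability measure $\mu$ and $x$ in its support, let $f_h(x)=P(x)$, where $P\in\mathcal P$ minimizes $\int K\{(u-x)/h\}\{f(u)-P(u)\}^2\,d\mu(u)$.

**Corollary 2.1.** *Let $K\in\mathcal K(\omega)$ with $I(\omega)<\infty$, and let $h$ run through any sequence tending to zero. For every probability measure $\mu$ on $\mathbb R^d$ and every $f\in L^2(\mu)$,*
$$\int\sup_hf_h^2\,d\mu\le C_dD\{D+I(\omega)\}\int f^2\,d\mu ,$$
*and $f_h\to f$ $\mu$-almost everywhere.*

We now return to the two-step procedure. For a cube $Q$, define
$$\epsilon(Q)^2=\min_{P\in\mathcal P^p}\sum_{x_j\in3Q}\|F(x_j)-P(x_j)\|^2 .$$

**Theorem 2.3.** *Let $K\in\mathcal K(\omega)$ with $I(\omega)<\infty$. For every design and every estimate $\hat U$,*
$$E\{R_n(\hat F)\}\le\frac Cn\min_{\mathcal T}\sum_{Q\in\mathcal T}\{\epsilon(Q)^2+\sigma^2(q+\log n)\}+\frac CnE\|(\hat U\hat U^{\mathrm T}-UU^{\mathrm T})Y\|_F^2 .$$
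*The minimum is over families of dyadic cubes with sides in $\mathcal H$ that cover the design. The constant $C$ depends only on $d$, $l$ and $I(\omega)$.*

**Remark 2.4.** The last squared norm is at most $2q\|\sin\Theta(\hat U,U)\|^2\|Y\|^2$, where $\Theta$ denotes the principal angles. Suppose that $q$ and $\sigma$ are fixed, the $f_k$ are bounded, $p=O(n)$, and $E\|\sin\Theta(\hat U,U)\|^4=O(p^2/n^2)$, as in Theorem 2.1 of Koudstaal et al. Then $E\|Y\|^4=O(n^2)$, and the second term is $O(p/n)$ by Cauchy–Schwarz. The cost of estimating the subspace thus keeps its order although Step 2 is now nonlinear.

*Example 1 (Loess).* The tricube, Epanechnikov, biweight and triangular kernels lie in $\mathcal K(\omega)$ with $\omega(t)=\min(3t,1)$. Hence the loess matrix, computed exactly at the design points and without robustness iterations, has norm bounded in terms of $d$ and $l$ for every span and design.

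*Example 2 (Hölder functions).* Let the design be any set of points in $[0,1)^d$, and let a scalar regression function be Hölder of order $\beta\le l+1$. The ordinary smoother $L(h)$ with $h\asymp n^{-1/(2\beta+d)}$ has risk $O\{n^{-2\beta/(2\beta+d)}\}$ in the empirical norm. There is no need to move the design to a grid.

*Example 3 (Spatially inhomogeneous loadings).* Fix $q$ and $\sigma$. Let the $f_k$ lie in a ball of the Sobolev space $W^\beta_\nu(\mathbb R^d)$, where $\beta\le l+1$ is an integer, $1\le\nu<\infty$ and $\beta\nu>d$. Uniformly over designs in $[0,1)^d$, the first term in Theorem 2.3 is $O\{(\log n/n)^{2\beta/(2\beta+d)}\}$. The procedure uses neither $\beta$ nor $\nu$. Goldenshluger and Nemirovski (1997) obtained this kind of adaptation for local polynomials on a regular grid.

## 3 Proofs of Main Theorems

We use the representation from Lemma 4.1,
$$L_{ij}=w_{ij}\pi_i(x_j),\qquad \pi_i\in\mathcal P,\qquad v_i=\sum_jw_{ij}\pi_i(x_j)^2 .$$
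Comparing moving averages with a dyadic martingale is a standard device (Jones et al., 2008). So are random grids (Nazarov et al., 2003) and piecewise polynomial differences for a general measure (Rahm et al., 2021). The additional steps here are the use of the leverages $v_i$ in place of any regularity of the measure, and the estimates (3) and (5).

**Proof of Theorem 2.1(a).** Assume $I(\omega)<\infty$ and fix $y\in\mathbb R^n$. Define integers $k_i$ by $4h_i\le2^{-k_i}<8h_i$. After a dilation by a power of two, $\min_ik_i=0$.

Shift the dyadic grid by a uniform random vector in $[0,1]^d$. Let $Q_i$ be the cube of side $2^{-k_i}$ containing $x_i$. Call $i$ *good* if $Q_i$ contains the ball with centre $x_i$ and radius $h_i$. Each index is good with probability at least $2^{-d}$, so we may fix a shift for which
$$\|Ly\|^2\le2^d\sum_{i\text{ good}}(Ly)_i^2 .$$

Let $\Pi_k$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that agree with an element of $\mathcal P$ on each cube of side $2^{-k}$. These projections increase with $k$ and act cube by cube. The differences $\Delta_k=\Pi_{k+1}-\Pi_k$ are mutually orthogonal projections.

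Fix a good $i$, write $k=k_i$, and let $g_i$ be the $i$th row of $L$. This row is supported in $Q_i$ and reproduces polynomials, so $\langle g_i,\Pi_ky\rangle=(\Pi_ky)_i$. It is constant on tied design points, so $\Pi_{k+m}g_i=g_i$ for large $m$. Consequently
$$(Ly)_i-(\Pi_ky)_i=\sum_{m\ge0}\langle\Delta_{k+m}g_i,\ 1_{Q_i}\Delta_{k+m}y\rangle. \tag{2}$$

Put $\omega_m=\omega(8d^{1/2}2^{-m})>0$. On a cube of side $2^{-k-m}$, the weights $w_{ij}$ vary by at most $\omega_m$. Replacing each weight by the smallest weight in its cube changes $w_{ij}$ by at most $\min(w_{ij},\omega_m)$, and turns $g_i$ into a vector in the range of $\Pi_{k+m}$. Thus
$$\|(I_n-\Pi_{k+m})g_i\|^2\le\sum_j\min(w_{ij},\omega_m)^2\,\pi_i(x_j)^2 .$$
Let $b_m=1/\omega_m$ and $b_{-1}=0$. This sequence is nondecreasing, so for every $w\ge0$,
$$\sum_{m\ge0}(b_m-b_{m-1})\min(w,1/b_m)^2\le\int_0^\infty\min(w,1/b)^2\,db=2w .$$
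Summation by parts now gives
$$\sum_{m\ge0}\frac{\|\Delta_{k+m}g_i\|^2}{\omega_m}=\sum_{m\ge0}(b_m-b_{m-1})\|(I_n-\Pi_{k+m})g_i\|^2\le2v_i. \tag{3}$$
By (2), (3) and Cauchy–Schwarz,
$$\{(Ly)_i-(\Pi_{k_i}y)_i\}^2\le2v_i\sum_{m\ge0}\omega_m\|1_{Q_i}\Delta_{k_i+m}y\|^2 .$$

For any cube $Q$, Lemma 4.1 bounds the sum of $v_i$ over $\{i:Q_i=Q\}$ by $C_dD$. Summing over the cubes of each generation, and then over generations, we get
$$\sum_{i\text{ good}}\{(Ly)_i-(\Pi_{k_i}y)_i\}^2\le C_dD\sum_{m\ge0}\omega_m\sum_{k\ge0}\|\Delta_{k+m}y\|^2\le C_dD\,I(\omega)\|y\|^2 .$$
The last step uses $\sum_m\omega_m\le C_dI(\omega)$, which follows from concavity.

Finally, apply Lemma 4.2 with $J$ uniform and $\mathcal F_k$ generated by the cube of side $2^{-k}$ containing $x_J$. It gives $\sum_i(\Pi_{k_i}y)_i^2\le4D^2\|y\|^2$, and (a) follows. ∎

**Proof of Theorem 2.1(b).** A Gaussian window lies in no cube. We replace the grid by increasingly accurate noisy observations of a random design point, as in stochastic localization (Eldan, 2013).

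Define $k_i$ by $2h_i\le2^{-k_i}<4h_i$, and again assume $\min_ik_i=0$. Let $J$ be uniform on $\{1,\dots,n\}$, and let $B$ be an independent Brownian motion in $\mathbb R^d$. Put
$$\xi_k=x_J+B(4^{-k}),\qquad\mathcal F_k=\sigma(\xi_0,\dots,\xi_k),$$
and let $\varphi_k$ be the $\mathcal N(0,4^{-k}I_d)$ density. The increments $\xi_m-\xi_{m+1}$, $m<k$, are independent of $(J,\xi_k)$. Hence
$$\mathrm{pr}(J=j\mid\mathcal F_k)\propto\varphi_k(\xi_k-x_j). \tag{4}$$

Let $P_{k,z}$ be a least squares polynomial for $y$ with weights $\varphi_k(z-x_j)$. Let $\Pi_k$ now denote orthogonal projection onto the closure of the square-integrable variables $P(x_J)$, where $P\in\mathcal P$ is random and $\mathcal F_k$-measurable. By (4) and the normal equations, $\Pi_ky_J=M_k$, where $M_k=P_{k,\xi_k}(x_J)$. The projections increase, so the differences $\delta_k=M_{k+1}-M_k$ satisfy $n\sum_kE\delta_k^2\le\|y\|^2$.

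Introduce the finite measures
$$E_{k,z}(\cdot)=\sum_j\varphi_k(z-x_j)E(\,\cdot\mid J=j,\ \xi_k=z),\qquad\int E_{k,z}(\cdot)\,dz=nE(\cdot).$$
Under $E_{k,z}$, formula (4) still holds at every level $k+m$ with $m\ge0$. Therefore $\Pi_{k+m}y_J=M_{k+m}$ also when the projections are taken under $E_{k,z}$.

Fix $i$, write $k=k_i$, and let $\|z-x_i\|\le2^{-k}$. Set
$$\rho(x)=\frac{K\{(x-x_i)/h_i\}}{\varphi_k(z-x)},\qquad G=\rho(x_J)\pi_i(x_J).$$
Since $L$ reproduces polynomials, $E_{k,z}\{G(y_J-M_k)\}=(Ly)_i-P_{k,z}(x_i)$. We claim that
$$E_{k,z}(G-\Pi_{k+m}G)^2\le C_d\,2^{-kd}\,4^{-m}v_i\qquad(m\ge0). \tag{5}$$

To see this, move $x_i$ to the origin and dilate by $2^k$. Then $\rho$ becomes $(2\pi)^{d/2}2^{-kd}$ times the function of Lemma 4.3, with $a=4^{-k}/(2h_i^2)\in[2,8]$. By the Brownian bridge formula, the law of $\xi_{k+m}$ given $J$ and $\xi_k$ is the law in that lemma with $\tau=4^{-m}$. Approximate $G$ by $\rho(\xi_{k+m})\pi_i(x_J)$ when $m\ge5$, and by zero when $m<5$. The lemma and the bound $\varphi_k\le2^{kd}$ give (5).

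Expanding $G-\Pi_kG$ in the differences $\Pi_{k+m+1}-\Pi_{k+m}$ and using (5), we obtain
$$\{(Ly)_i-P_{k,z}(x_i)\}^2\le C_d\,2^{-kd}v_i\sum_{m\ge0}2^{-m}E_{k,z}\delta_{k+m}^2 .$$
Multiply by $\varphi_k(z-x_i)$ and integrate over $\|z-x_i\|\le2^{-k}$. The Gaussian mass of this ball depends only on $d$, so
$$(Ly)_i^2\le C_dE(M_{k_i}^2\mid J=i)+C_dv_i\sum_{m\ge0}2^{-m}\int_{\|z-x_i\|\le2^{-k_i}}E_{k_i,z}\delta_{k_i+m}^2\,dz .$$
Now sum over $i$. By Lemma 4.2, the first terms contribute at most $C_dD^2\|y\|^2$. For each $(k,z)$, Lemma 4.1 bounds the sum of $v_i$ over $\{i:k_i=k,\ \|z-x_i\|\le2^{-k}\}$ by $C_dD$. The second terms therefore contribute at most
$$C_dD\sum_m2^{-m}\sum_knE\delta_{k+m}^2\le C_dD\|y\|^2 .\qquad∎$$

**Proof of Theorem 2.2.** We place the design in a plane with coordinates $(s,t)$. Extend $\kappa$ by one on $(1,\infty)$, and put $\kappa_i=\kappa(4^{-i}/2)$ for $i\ge-1$. Fix $N$ and put $a_i=4^{-i}\kappa_i^{1/2}$ for $1\le i\le N$. These numbers are strictly decreasing and at most $1/4$.

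The design contains one copy of $A=(1,1)$ and of each $X_i=(a_i,4^i)$. It also contains $M$ copies of each of the following *heavy* points:

- the point $O=(0,1)$;
- the points $Z_i=(a_i,0)$, $1\le i\le N$;
- $l+1$ distinct points with $1\le t\le2$ on each of $l-1$ distinct lines $s=-s_r$, where $s_r\in[1/2,1]$.

Give $X_i$ the bandwidth $h_i=4^i+\epsilon$. The circle of radius $4^i$ about $X_i$ touches the line $t=0$ only at $Z_i$. Hence, for sufficiently small $\epsilon\in(0,1]$, the $i$th window gives positive weight to $Z_i$ and zero weight to every other $Z_j$. It also gives zero weight to $X_j$ for $j>i$. For $j\le i$, the weight $w_{ij}$ of $X_j$ is at most $\kappa(2\cdot4^{j-i})=\kappa_{i-j-1}$.

Every point of $[-1,1]\times[1,2]$ lies within distance $4^i-1/2$ of $X_i$, because $(4^i-1)^2+25/16\le(4^i-1/2)^2$. The remaining heavy points thus have positive weight, and $A$ has weight $\alpha_i\ge\kappa_i$.

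Let $y$ equal one at $A$ and zero elsewhere, and let $M\to\infty$. Comparison with $P=0$ shows that the minimum of the $i$th criterion stays bounded. So the fitted values at points of positive weight stay bounded, and those at heavy points tend to zero. Every limit is a least squares fit among polynomials vanishing at the heavy points of the window. Such a polynomial vanishes on each line $s=-s_r$ and at $O$ and $Z_i$. It is therefore a multiple of
$$\theta_i(s,t)=\{s+a_i(t-1)\}\prod_{r=1}^{l-1}(s+s_r).$$
The fitted value at $X_i$ consequently converges to
$$\frac{\alpha_i\theta_i(A)\theta_i(X_i)}{\alpha_i\theta_i(A)^2+\sum_{j\le i}w_{ij}\theta_i(X_j)^2}. \tag{6}$$

At $A$ and at every $X_j$, the product over $r$ lies in $[2^{1-l},2^{l-1}]$. The linear factor equals $1$ at $A$ and $\kappa_i^{1/2}$ at $X_i$. At $X_j$ it is positive and at most $4^{-j}+4^{j-i}\kappa_i^{1/2}$. Since (6) increases with $\alpha_i$, it is at least
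$$c_l\frac{\kappa_i^{3/2}}{\kappa_i+\eta_i},\qquad\eta_i=\sum_{j=1}^i16^{-j}\kappa_{i-j-1}.$$
Put $S=\sum_{i=1}^N\kappa_i$, so that $\sum_i\eta_i\le(S+2)/15$. Hölder's inequality gives
$$\sum_{i=1}^N\frac{\kappa_i^3}{(\kappa_i+\eta_i)^2}\ge\frac{S^3}{\{\sum_i(\kappa_i+\eta_i)\}^2}\ge\frac{S^3}{4(S+1)^2}.$$
Here $\|y\|=1$. Also $\|L\|\ge1$, since constants are reproduced. It follows that $\sup\|L\|^2\ge c_l(1+S)$ for a smaller $c_l$. Now let $N\to\infty$ and use
$$\int_0^1\frac{\kappa(t)}t\,dt\le\log8+\log4\sum_{i\ge1}\kappa_i .$$

It remains to realize the $h_i$ as nearest-neighbour bandwidths. For given $M$ and $N$, choose $k$ larger than the current sample size, and add $k-1$ copies of each point $(a_i,-\epsilon)$. That point lies on the boundary of the $i$th window and outside the others, so the fits at the $X_i$ are unchanged. The $k$th smallest distance from $X_i$ is now exactly $h_i$, and the $k$th smallest distance from every design point is positive. ∎

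**Proof of Corollary 2.1.** Draw $x_1,x_2,\dots$ independently from $\mu$ and set $y_j=f(x_j)$. Condition on $x_1=x$ in the support of $\mu$, and fix $h$. Consider the polynomials that vanish $\mu$-almost everywhere on $\{u:K((u-x)/h)>0\}$. They vanish at $x$ and, almost surely, at all sample points of positive weight. Modulo these polynomials, the population Gram matrix is invertible. The law of large numbers therefore gives $\{L(h)y\}_1\to f_h(x_1)$ almost surely as $n\to\infty$.

Inequality (1), exchangeability and Fatou's lemma give the stated bound for finitely many bandwidths. Monotone convergence extends it to the whole sequence.

Step functions on cubes with $\mu$-null boundaries are dense in $L^2(\mu)$. For such a function $g$ and almost every $x$, we have $g_h(x)=g(x)$ for small $h$. Hence $\limsup|f_h-f|\le\sup_h|(f-g)_h|+|f-g|$. The right side can be made arbitrarily small in $L^2(\mu)$. ∎

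**Proof of Theorem 2.3.** Write $\hat U\hat U^{\mathrm T}y_j=F(x_j)+UU^{\mathrm T}z_j+e_j$, where $e_j=(\hat U\hat U^{\mathrm T}-UU^{\mathrm T})y_j$. All bandwidths below lie in $\mathcal H$. Put
$$\zeta=\max_{i,h}\Big\{\Big\|\sum_jL_{ij}(h)UU^{\mathrm T}z_j\Big\|-\lambda_i(h)\Big\}_+ .$$
The norm here is distributed as $\sigma\{\sum_jL_{ij}(h)^2\}^{1/2}\chi_q$, and $\sum_jL_{ij}(h)^2\le2$ by Lemma 4.1. Integrating the bound $\mathrm{pr}(\chi_q>q^{1/2}+t)\le e^{-t^2/2}$ and summing over the $n^2$ pairs $(i,h)$ gives $E\zeta^2\le4\sigma^2/n$.

Define
$$B_i(h)=\zeta+\max_{h'\le h}\Big\|\sum_jL_{ij}(h')\{F(x_j)+e_j\}-F(x_i)\Big\| .$$
For $h'\le h$ we have $\|T_i(h')-F(x_i)\|\le B_i(h)+\lambda_i(h')$. Thus $A_i(h)\le2B_i(h)$, and
$$A_i(\hat h_i)+\lambda_i(\hat h_i)\le2B_i(h)+\lambda_i(h).$$
If $\hat h_i\le h$, the error at $x_i$ is at most $B_i(h)+\lambda_i(\hat h_i)$. If $\hat h_i>h$, comparison with $T_i(h)$ bounds it by $A_i(\hat h_i)+\lambda_i(\hat h_i)+B_i(h)+2\lambda_i(h)$. In both cases,
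$$\|\hat F(x_i)-F(x_i)\|\le3B_i(h)+3\lambda_i(h). \tag{7}$$

Fix $\mathcal T$ and a cube $Q\in\mathcal T$ of side $h$. Let $P$ attain $\epsilon(Q)$, and put $r_j=\{F(x_j)-P(x_j)\}1(x_j\in3Q)$. For $x_i\in Q$ and $h'\le h$, the window lies in $3Q$. Polynomial reproduction then gives
$$\sum_jL_{ij}(h')F(x_j)-F(x_i)=\sum_jL_{ij}(h')r_j-r_i .$$
By (1) and Lemma 4.1,
$$\sum_{x_i\in Q}\max_{h'\le h}\Big\|\sum_jL_{ij}(h')F(x_j)-F(x_i)\Big\|^2\le C\epsilon(Q)^2,\qquad\sum_{x_i\in Q}\sum_jL_{ij}(h)^2\le C. \tag{8}$$
Inequality (1) is deterministic, so it also applies to the $e_j$:
$$\sum_i\max_{h'}\Big\|\sum_jL_{ij}(h')e_j\Big\|^2\le C\sum_j\|e_j\|^2 .$$
Assign each $x_i$ to one cube of $\mathcal T$ containing it, and use the side of that cube in (7). Squaring, summing and taking expectations proves the theorem. ∎

## 4 Lemmas for the Main Theorems

The first lemma takes the place of a design assumption. A single point can have large leverage, but the total leverage at one location and scale is bounded.

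**Lemma 4.1.** *Let $0\le K\le1$, with $K(u)\ge1/2$ for $\|u\|\le1/4$. There are $\pi_i\in\mathcal P$ such that $L_{ij}=w_{ij}\pi_i(x_j)$, and $\sum_jL_{ij}P(x_j)=P(x_i)$ for all $P\in\mathcal P$. The numbers $v_i=\sum_jw_{ij}\pi_i(x_j)^2$ satisfy $\sum_jL_{ij}^2\le v_i\le2$. For every cube $Q$ of side $a$,*
$$\sum_{i:\ x_i\in Q,\ h_i\ge a/8}v_i\le C_dD .$$

For atomic filtrations, the next lemma is, up to the constant, the matrix-weighted Doob inequality of Culiuc and Treil (2019) and Petermichl et al. (2019). We include a proof because the Gaussian filtration is not atomic.

**Lemma 4.2.** *Let $y\in\mathbb R^n$, let $J$ be a random index, and let $\mathcal F_0\subset\dots\subset\mathcal F_N$ be $\sigma$-fields. Let $P_k\in\mathcal P$ be an $\mathcal F_k$-measurable minimizer of $\sum_j\mathrm{pr}(J=j\mid\mathcal F_k)\{y_j-P(x_j)\}^2$. Then*
$$E\max_kP_k(x_J)^2\le4D^2Ey_J^2 .$$

The last lemma supplies the smoothness used in (5).

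**Lemma 4.3.** *Let $a\in[2,8]$, $\|z\|\le1$ and $\rho(x)=\exp(-a\|x\|^2+\|x-z\|^2/2)$. For $0<\tau\le10^{-3}$, let $\xi=x+\tau(z-x)+\{\tau(1-\tau)\}^{1/2}W$, where $W\sim\mathcal N(0,I_d)$. Then*
$$\rho(x)^2\le C_de^{-a\|x\|^2},\qquad E\{\rho(x)-\rho(\xi)\}^2\le C_d\,\tau e^{-a\|x\|^2}.$$

## 5 Details on the Examples

### 5.1 Hölder functions

Take $h$ dyadic and cover $[0,1)^d$ by $h^{-d}$ cubes of side $h$. Taylor's theorem and the bounded overlap of the cubes $3Q$ give $\sum_Q\epsilon(Q)^2\le Cnh^{2\beta}$. The two inequalities in (8) then bound the average squared bias by $Ch^{2\beta}$ and the average variance by $C\sigma^2/(nh^d)$. This gives Example 2.

### 5.2 Spatially inhomogeneous loadings

We use the splitting argument of Birman and Solomyak (1967). For a cube $Q$ of side $h$, let $N_Q$ count the design points in $3Q$, and put $m_Q=\sum_k\int_{3Q}\|\nabla^\beta f_k\|^\nu$. The Sobolev embedding and the Bramble–Hilbert lemma give
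$$\epsilon(Q)^2\le CN_Q\,h^{2\beta-2d/\nu}m_Q^{2/\nu}.$$

Starting from $[0,1)^d$, split a cube into its $2^d$ children whenever $\epsilon(Q)^2>\log n$. Within one generation, $\sum_QN_Q\le3^dn$ and $\sum_Qm_Q\le C$. Put $\gamma=\nu/(\nu+2)$, so that $2\gamma/\nu=1-\gamma$. By Hölder's inequality, the number of cubes of side $h$ that are split is at most
$$\sum_Q\{\epsilon(Q)^2/\log n\}^\gamma\le C(nh^{2\beta-2d/\nu}/\log n)^\gamma .$$
It is also at most $h^{-d}$.

Both bounds have order $h_*^{-d}$ at $h_*=(\log n/n)^{1/(2\beta+d)}$, and their minimum decays geometrically on either side. The final partition therefore has $O(h_*^{-d})$ cubes, each with $\epsilon(Q)^2\le\log n$. Splitting stops after $O(\log n)$ generations, so all sides lie in $\mathcal H$ for large $n$. The first term in Theorem 2.3 is thus $O(h_*^{-d}\log n/n)$, as claimed in Example 3.

## 6 Proofs of Auxiliary Lemmas

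**Proof of Lemma 4.1.** Since $w_{ii}>0$, evaluation at $x_i$ vanishes on the null space of the form $\sum_jw_{ij}P(x_j)^2$. Hence some $\pi_i\in\mathcal P$ satisfies
$$\sum_jw_{ij}\pi_i(x_j)P(x_j)=P(x_i)\qquad(P\in\mathcal P).$$
The normal equations give $L_{ij}=w_{ij}\pi_i(x_j)$. Taking $P=\pi_i$ gives $v_i=\pi_i(x_i)$. Thus $v_i\ge w_{ii}v_i^2$ and $v_i\le2$. Also $\sum_jL_{ij}^2\le v_i$, because $w_{ij}\le1$.

Divide $Q$ into at most $C_d$ cells of diameter at most $a/32$. Let $S$ be the set of indices with $x_i$ in a given cell and $h_i\ge a/8$. Then $w_{ij}\ge1/2$ for $i,j\in S$. Let $H$ be the orthogonal projection of $\mathbb R^S$ onto the restrictions of $\mathcal P$. For $i\in S$, Cauchy–Schwarz gives
$$v_i^2=\pi_i(x_i)^2\le H_{ii}\sum_{j\in S}\pi_i(x_j)^2\le2H_{ii}v_i .$$
Therefore $\sum_{i\in S}v_i\le2\,\mathrm{tr}H\le2D$. ∎

**Proof of Lemma 4.2.** This is the parameter argument of Culiuc and Treil, which they attribute to Nazarov, written as a penalized regression. Let $\tau$ be the first index attaining the maximum. It need not be a stopping time. Put $\mathcal F_{N+1}=\mathcal F_N$. For $s\ge0$, let $P_k^s$ be an $\mathcal F_k$-measurable minimizer of
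$$E\big[\{y_J-P(x_J)\}^2+s\,1(\tau\ge k)P(x_J)^2\ \big|\ \mathcal F_k\big].$$
Let $V_k$ be the expected minimum, and put $G(s)=P_\tau^s(x_J)$. Using $P_k^s$ as a competitor at stage $k+1$ gives
$$V_{k+1}\le V_k-sE\{1(\tau=k)G(s)^2\}.$$
Since $V_0\le Ey_J^2$ and $V_{N+1}\ge0$, we obtain $sEG(s)^2\le Ey_J^2$.

The quadratic form $E\{1(\tau\ge k)P(x_J)^2\mid\mathcal F_k\}$ is dominated by $E\{P(x_J)^2\mid\mathcal F_k\}$, whose null vectors vanish at $x_J$ almost surely. Diagonalizing the two forms together shows that
$$G(s)=\sum_{r=1}^D\frac{c_r}{1+s\mu_r},$$
with random $c_r\in\mathbb R$ and $\mu_r\in[0,1]$ that do not depend on $s$. Define
$$H(t)=\sum_rc_r\prod_{r'\ne r}(1-t+t\mu_{r'}).$$
This polynomial has degree at most $D-1$, and $H(0)=G(0)$. For $0<t<1$ and $s=t/(1-t)$, we have $|G(s)|\ge(1-t)|H(t)|$. Hence
$$t(1-t)EH(t)^2\le Ey_J^2 .$$
In particular, the coefficients of $H$ are square integrable.

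Schur's inequality (Borwein and Erdélyi, 1995, Section 5.1) states that every real polynomial $g$ of degree at most $D-1$ satisfies
$$\max_{[0,1]}|g|\le2D\max_{0\le t\le1}\{t(1-t)\}^{1/2}|g(t)| .$$
Apply it to $g(t)=E\{\eta H(t)\}$ and take the supremum over $E\eta^2\le1$. This gives $EG(0)^2\le4D^2Ey_J^2$. ∎

**Proof of Lemma 4.3.** Since $a-1/2\ge3a/4$, we have
$$\rho(x)+\|\nabla\rho(x)\|\le Ce^{-0.7a\|x\|^2}$$
with an absolute constant $C$. This proves the first claim.

Put $b=\tau^{1/2}(1+\|W\|)$. Every $x'$ on the segment from $x$ to $\xi$ satisfies $(1-\tau)\|x\|\le\|x'\|+b$. Since $(\|x'\|+b)^2\le1.1\|x'\|^2+11b^2$, it follows that $\|x'\|^2\ge0.8\|x\|^2-10b^2$. Also $\|\xi-x\|\le\tau^{1/2}(1+\|x\|+\|W\|)$. The mean value theorem yields
$$\{\rho(x)-\rho(\xi)\}^2\le C\tau(1+\|x\|+\|W\|)^2\exp\{-1.12a\|x\|^2+112\tau(1+\|W\|)^2\}.$$
As $112\tau\le0.112<1/2$, the expectation is at most $C_d\tau(1+\|x\|)^2e^{-1.12a\|x\|^2}$, which is at most $C_d\tau e^{-a\|x\|^2}$. ∎

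## References

Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Cleveland, W. S. and Devlin, S. J. (1988). Locally weighted regression: an approach to regression analysis by local fitting. *J. Amer. Statist. Assoc.* 83.

Culiuc, A. and Treil, S. (2019). The Carleson embedding theorem with matrix weights. *Int. Math. Res. Not.* arXiv:1508.01716.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* 14. arXiv:math/0410354.

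Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6.

Jones, R. L., Seeger, A. and Wright, J. (2008). Strong variational and jump inequalities in harmonic analysis. *Trans. Amer. Math. Soc.* 360.

Kohler, M. (2002). Universal consistency of local polynomial kernel regression estimates. *Ann. Inst. Statist. Math.* 54.

Koudstaal, M., Yu, D., Kong, D. and Yao, F. (2019). Nonparametric principal subspace regression. arXiv:1910.02866. A revised version, with Y. Zhou, appeared in *J. Mach. Learn. Res.* 23(237), 2022. Numbering here refers to the 2019 version.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* 25.

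Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Nazarov, F., Petermichl, S., Škreb, K. A. and Treil, S. (2022). The matrix-weighted dyadic convex body maximal operator is not bounded. arXiv:2201.10337.

Nazarov, F., Treil, S. and Volberg, A. (2003). The $Tb$-theorem on non-homogeneous spaces. *Acta Math.* 190.

Petermichl, S., Pott, S. and Reguera, M. C. (2019). A matrix weighted bilinear Carleson lemma and maximal function. *Anal. Math. Phys.* 9. arXiv:1811.05838.

Rahm, R., Sawyer, E. T. and Wick, B. D. (2021). Weighted Alpert wavelets. *J. Fourier Anal. Appl.* 27.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Tapiro-Moshe, S., Aizenbud, Y. and Sober, B. (2026). Moving least squares without quasi-uniformity: a stochastic approach. arXiv:2601.13782.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
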